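\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\algo}{\textsf{2LLM}}
\newcommand{\Halmos}{\hfill\ensuremath{\square}}

\begin{document}

\begin{center}
{\LARGE Sequential Sampling with Two LLMs:\par
One Supermartingale Is Enough\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a decision-maker who queries large language models (LLMs) until the posterior error on a binary question is at most $\alpha$, paying a fee for each query and a penalty $cW^\rho$ on the total delay $W$. \citet{li2026} proved that switching between two specialists according to the sign of the posterior log-odds comes within $O((\log(1/\alpha))^{\rho-1})$ of a lower bound valid for all policies. We give a short, self-contained proof of this theorem under the same assumptions and for every real $\rho\ge1$. A weighted sum of the log-odds and the log-probability of the true hypothesis pays, in expectation, for every query. One exponential supermartingale then bounds the delay penalty directly. There is no need to count queries to the wrong specialist or to estimate moments of the stopping time. The inequality that proves the lower bound also shows that the remainder has the right order.
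\end{abstract}

\section{Introduction}\label{sec:intro}

An AI system can make an answer more reliable by spending more at inference time. It may sample one large language model (LLM) repeatedly \citep{wang2023} or pass the question through several \citep{chen2023}. Each call takes money and time, and a model that is good at confirming one answer may be poor at confirming the other. The system must therefore decide after every response which model to call next.

\citet{li2026} cast this decision as a sequential test of two hypotheses with a convex penalty on total delay. Their main theorem says that two models suffice when the error tolerance $\alpha$ is small. One picks a specialist for each hypothesis and always queries the specialist of the more probable hypothesis. Under a penalty of degree $\rho$, the optimal cost has order $(\log(1/\alpha))^\rho$, and this policy loses only $O((\log(1/\alpha))^{\rho-1})$.

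The difficulty lies in the nonlinear penalty. The original proof expands it around the mean delay, which calls for a chain of fluctuation estimates. Freedman's inequality gives tail and moment bounds for the number of queries to the wrong specialist and for the stopping time. Burkholder's inequality and a moment bound for the terminal evidence then give central moments of the stopping time. These yield central moments of the delay, which are inserted into a remainder bound for $x^\rho$.

This paper replaces the chain with two observations. Let $p$ be the posterior probability of the true hypothesis, and let $\eta$ be the mean delay per unit of information of its specialist. First, for a suitable constant $K$, every query raises the potential
\[
V=\eta\log\frac{p}{1-p}+K\log p
\]
in expectation by at least the mean delay of that query. The first term does this when $p>1/2$, and the second when $p\le1/2$. Before stopping, $V$ can rise by at most $m=\eta\log(1/\alpha)+O(1)$. Second, the total delay $W$ satisfies
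\[
(W/m)^\rho\le e^{\rho(W-m)/m}.
\]
The exponential supermartingale built from $V$ shows that the right-hand side has mean at most $1+O(1/m)$, which is exactly the precision required.

Our contributions are as follows.
\begin{itemize}
\item For the upper bound, we prove Theorem~2 of \citet{li2026} in full without any of the fluctuation estimates listed above. The outside inputs are Pinsker's inequality and Hoeffding's lemma, each applied to a single binary response.

\item For the lower bound, one tangent-line inequality solves the benchmark program, shows that no policy beats it, and gives the tightness of the remainder (their Theorem~3, extended to $\rho=1$). This proof of tightness uses a slack constant in the definition of the benchmark. A separate short argument, not needed for either theorem, shows that the gap persists without the slack when $\rho>1$.
\end{itemize}

\subsection{Related Literature}

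The closest work is \citet{li2026}. The model, the policy, the benchmark and the two theorems are theirs, and we know of no other proof of their main theorem. Our lower bound keeps their use of Wald's identity and Jensen's inequality. The tangent-line inequality also appears in their appendix, as a step toward tightness. We prove it again and use it from the start, which removes their Karush--Kuhn--Tucker case analysis. No result of their paper is assumed here.

A second stream is the sequential design of experiments, which builds on \citet{wald1945}. Choosing the experiment best suited to the currently favored hypothesis is the rule of \citet{chernoff1959}. \citet{keener1984} and \citet{lalley1986} study efficiency beyond the leading order, and \citet{nitinawarat2015} and \citet{vershinin2025} allow costs that depend on the experiment. Costs in these models add up across observations. The penalty studied here is instead a nonlinear function of a sum of random delays.

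Lastly, our tools come from drift analysis. Bounds on the mean passage time of a submartingale with different drifts on the two sides of a level go back to \citet{burnashev1975}; \citet{naghshvar2015} apply such a bound to a function of the posterior. This is the nearest precedent for our potential. That the log-posterior drifts by a Kullback--Leibler divergence is standard, as is the passage from a drift condition to an exponential moment \citep{hajek1982}. Dominating a power by a tangent exponential is the device that \citet{ahle2022} uses to bound binomial and Poisson moments. What we add is the choice of $V$ and the observation that these tools together reach the sharp remainder.

\subsection{Organization}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:policy} states the results and explains the arguments, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains complete proofs.

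\section{Model}\label{sec:model}

We use the model of \citet{li2026}. The ground truth is $A$ or $B$, with positive prior probabilities $\xi_A$ and $\xi_B$. In round $t$, the decision-maker selects an LLM $j_t\in[M]:=\{1,\dots,M\}$ and receives an output $Y_t\in\{A,B\}$ after a waiting time $T_{j_t,t}\ge0$. LLM $j$ charges $c_j>0$ per query and has mean waiting time $\mu_j>0$. When the truth is $\theta$, it answers correctly with probability $\gamma_{j,\theta}\in(1/2,1)$, and we write $P_{j,\theta}$ for its output distribution. The symbols $\PP_\theta$ and $\EE_\theta$ condition on the truth, while $\EE$ averages over the prior.

\subsection{Policies and Posterior Dynamics}

Let $\GG_t$ be generated by an independent random seed and the choices, outputs and waiting times of the first $t$ rounds. Fix $0<\alpha<\min\{\xi_A,\xi_B\}$.

\begin{definition}[Admissible Policy]
A policy belongs to $\Pi(\alpha)$ if each $j_t$ is $\GG_{t-1}$-measurable and it stops at the first time $\tau$ at which some hypothesis has posterior probability at least $1-\alpha$. It then declares that hypothesis.
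\end{definition}

We treat one hypothesis at a time. Fix a value $\theta\in\{A,B\}$ and call the other value $\bar\theta$. Let $p_t$ be the posterior probability of $\theta$ given $\GG_t$, and let $X_t:=\log(p_t/(1-p_t))$. Under Assumption~\ref{as:indep} below, waiting times carry no evidence, and Bayes' rule gives
\begin{equation}\label{eq:bayes}
X_t-X_{t-1}=\log\frac{P_{j_t,\theta}(Y_t)}{P_{j_t,\bar\theta}(Y_t)},
\qquad
\log p_t-\log p_{t-1}=\log\frac{P_{j_t,\theta}(Y_t)}{Q_t(Y_t)},
\end{equation}
where $Q_t:=p_{t-1}P_{j_t,\theta}+(1-p_{t-1})P_{j_t,\bar\theta}$ is the predictive distribution of $Y_t$. The steps of $X$ are bounded in absolute value by $b:=\max_{j,y}|\log(P_{j,A}(y)/P_{j,B}(y))|$. With $H_\alpha:=\log((1-\alpha)/\alpha)$, we therefore have
\begin{equation}\label{eq:range}
\tau=\inf\{t:|X_t|\ge H_\alpha\},
\qquad
|X_{t\wedge\tau}|\le H_\alpha+b\quad\text{for all }t.
\end{equation}
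Define the information rate of LLM $j$, and its fee and mean delay per unit of information, by
\[
I_{j,\theta}:=\KL(P_{j,\theta}\,\|\,P_{j,\bar\theta})>0,
\qquad
\kappa_{j,\theta}:=\frac{c_j}{I_{j,\theta}},
\qquad
\eta_{j,\theta}:=\frac{\mu_j}{I_{j,\theta}}.
\]
Under $\PP_\theta$, the two increments in \eqref{eq:bayes} have conditional means $I_{j_t,\theta}$ and $\KL(P_{j_t,\theta}\,\|\,Q_t)$.

\subsection{The Objective Function}

A policy $\pi$ pays for its queries and incurs a penalty $g$ on its total delay:
\[
\mathcal R(\pi;\alpha):=\EE[C_\pi+g(W_\pi)],
\qquad
C_\pi:=\sum_{t=1}^{\tau}c_{j_t},
\qquad
W_\pi:=\sum_{t=1}^{\tau}T_{j_t,t}.
\]

\subsection{Assumptions}

The following conditions hold throughout. Each is contained in the hypotheses of Theorem~2 of \citet{li2026}.

\begin{assumption}[Independence]\label{as:indep}
Given the truth $\theta$ and $\GG_{t-1}$, the variables $Y_t$ and $T_{j_t,t}$ are independent, $Y_t$ has law $P_{j_t,\theta}$, and the law of $T_{j_t,t}$ depends only on $j_t$.
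\end{assumption}

\begin{assumption}[Sub-Gaussian Waiting Times]\label{as:wait}
For some $\psi>0$, we have $\EE[e^{\lambda T_{j,t}}]\le e^{\lambda\mu_j+\psi^2\lambda^2/2}$ for all $j$, $t$ and $\lambda\in\RR$.
\end{assumption}

\begin{assumption}[Power Penalty]\label{as:g}
We have $g(x)=cx^\rho$ with $c>0$ and $\rho\ge1$.
\end{assumption}

Asymptotic notation refers to $\alpha\to0$ with all other parameters fixed.

\section{The Two-LLM Policy}\label{sec:policy}

We first describe the benchmark, whose solution identifies the two specialists. We then define the policy and compare its cost with the benchmark.

\subsection{The Deterministic Lower Bound}

Fix a slack constant $C_0>0$ and define the information budgets
\[
S_\theta(\alpha):=H_\alpha-\log(\xi_\theta/\xi_{\bar\theta})-C_0=\log(1/\alpha)+O(1).
\]
\citet{li2026} use one particular positive $C_0$; our results hold for all of them. For query counts $\bs n\in\RR_+^M$, let $F(\bs n):=\sum_jc_jn_j+g(\sum_j\mu_jn_j)$. The benchmark is the cheapest way to supply both budgets:
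\begin{equation}\label{eq:LB}\tag{LB}
\Psi_\alpha:=\min_{\bs n_A,\bs n_B\in\RR_+^M}
\Big\{\sum_\theta\xi_\theta F(\bs n_\theta)\;:\;
\sum_jI_{j,\theta}\,n_{j,\theta}=S_\theta(\alpha)\text{ for }\theta\in\{A,B\}\Big\}.
\end{equation}
The cheapest way to supply the budget of $\theta$ from a single LLM costs
\begin{equation}\label{eq:specialist}
\Psi_{\alpha,\theta}:=\min_{j\in[M]}\big\{S_\theta(\alpha)\kappa_{j,\theta}+g\big(S_\theta(\alpha)\eta_{j,\theta}\big)\big\}.
\end{equation}
Any minimizer $j_\theta^\star$ in \eqref{eq:specialist} is called a \emph{$\theta$-specialist}. It may depend on $\alpha$, and ties may be broken arbitrarily.

\begin{proposition}\label{prop:lower}
For all sufficiently small $\alpha$, we have $\Psi_\alpha=\xi_A\Psi_{\alpha,A}+\xi_B\Psi_{\alpha,B}$, and $\mathcal R(\pi;\alpha)\ge\Psi_\alpha$ for every $\pi\in\Pi(\alpha)$.
\end{proposition}

The proof replaces $g$ by its tangent at the specialist's delay $S_\theta(\alpha)\eta_{j_\theta^\star,\theta}$. Each LLM then has a fixed price per unit of information, and the specialist's price is the lowest.

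\subsection{The Sign-based Policy}

\begin{definition}[Policy~\algo{}; \citealt{li2026}]
Fix specialists $j_A^\star$ and $j_B^\star$. In each round $t\le\tau$, query $j_A^\star$ if the current posterior probability of $A$ is at least $1/2$, and query $j_B^\star$ otherwise.
\end{definition}

We use just one property of this rule, valid for either value of $\theta$:
\begin{equation}\label{eq:routing}
p_{t-1}>1/2\quad\Longrightarrow\quad j_t=j_\theta^\star.
\end{equation}

\subsection{Asymptotic Optimality of Policy~\algo{}}

We can now state the main result, which is Theorem~2 of \citet{li2026}.

\begin{theorem}[Asymptotic optimality]\label{thm:main}
We have $\Psi_\alpha=\Theta((\log(1/\alpha))^\rho)$. For any choice of specialists, the resulting \algo{} policy $\pi$ satisfies
\[
\mathcal R(\pi;\alpha)=\Psi_\alpha+O\big((\log(1/\alpha))^{\rho-1}\big).
\]
\end{theorem}

By Proposition~\ref{prop:lower}, the cost of \algo{} is thus within a factor $1+O(1/\log(1/\alpha))$ of the optimum. The comparison includes policies that randomize, use all $M$ models, or react to realized delays.

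To see why the potential $V$ works, note that $\log p_t$ is never positive and starts at $\log\xi_\theta$. Its total rise is therefore bounded independently of $\alpha$. Yet under $\PP_\theta$ its drift is always nonnegative, and is bounded away from zero while the posterior of $\theta$ is at most $1/2$. By \eqref{eq:routing}, these are the only rounds in which the wrong specialist can be queried. A fixed multiple of $\log p_t$ thus pays for all such rounds while adding only a constant to $m$.

The exponential bound is sharp enough because we use it at the small parameter $\lambda=\rho/m$. Randomness in outputs and delays contributes $O(\lambda^2m)=O(1/m)$ to the exponent. A relative error of $O(1/m)$ in $m^\rho$ is the remainder in the theorem.

\subsection{Tightness of the Remainder}

For $\rho>1$, the next result is Theorem~3 of \citet{li2026}.

\begin{theorem}[Tightness]\label{thm:tight}
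There is $K_0>0$ such that, for all sufficiently small $\alpha$,
\begin{equation}\label{eq:tight}
\inf_{\pi\in\Pi(\alpha)}\mathcal R(\pi;\alpha)\ge\Psi_\alpha+K_0(\log(1/\alpha))^{\rho-1}.
\end{equation}
\end{theorem}

This follows at once from the proof of Proposition~\ref{prop:lower}. Every policy buys at least $C_0-o(1)$ more units of information than the budget, at a price of order $(\log(1/\alpha))^{\rho-1}$ per unit.

That explanation rests on the slack $C_0$. The original proof, through a fourth-moment bound and the Paley--Zygmund inequality, exhibits a different source of the gap: a strictly convex penalty charges for fluctuations in the delay. For completeness, we recover this effect too, using only second moments.

\begin{proposition}[Tightness without slack]\label{prop:noslack}
If $\rho>1$, then Theorem~\ref{thm:tight} also holds when $\Psi_\alpha$ is defined with $C_0=0$.
\end{proposition}

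The proof again replaces $g$ by a tangent, but makes the tangent steeper on paths where the early evidence arrives slowly.

\section{Conclusion}\label{sec:conclusion}

The two-LLM theorem follows from bounding the delay penalty below by a line and above by an exponential. The line reduces every policy to its expected query counts. The exponential reduces Policy~\algo{} to an inequality for one query, which holds once the log-posterior is added to the log-odds.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Omitted Proofs in Section~\ref{sec:policy}}\label{app:proofs}

Each proof fixes $\theta$ and a $\theta$-specialist, and drops the subscript $\theta$ from $I_j$, $\kappa_j$ and $\eta_j$. We abbreviate
\[
H:=H_\alpha,\quad
S:=S_\theta(\alpha)=H-X_0-C_0,\quad
\kappa:=\kappa_{j_\theta^\star},\quad
\eta:=\eta_{j_\theta^\star},\quad
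\beta:=g'(S\eta),
\]
so that $\Psi_{\alpha,\theta}=S\kappa+g(S\eta)$. We take $\alpha$ small enough that $S>0$. Since there are finitely many LLMs, all estimates are uniform over the choice of specialists.

\subsection{Supporting Results}

We use two textbook inequalities. Pinsker's inequality \citep[Lemma~2.5]{tsybakov2009} states that distributions $P,Q$ on $\{A,B\}$ satisfy
\begin{equation}\label{eq:pinsker}
\KL(P\,\|\,Q)\ge2\,(P(A)-Q(A))^2.
\end{equation}
Hoeffding's lemma \citep{hoeffding1963} states that a random variable with $|U|\le u$ satisfies
\begin{equation}\label{eq:hoeffding}
\EE[e^{-\nu U}]\le e^{-\nu\EE[U]+\nu^2u^2/2},\qquad\nu\in\RR.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lower}}

\noindent\textbf{Step 1: Solving the program.}
For small $\alpha$, we claim that
\begin{equation}\label{eq:price}
\kappa_j+\beta\eta_j\ge\kappa+\beta\eta\qquad\text{for all }j\in[M].
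\end{equation}
If $\rho=1$, then $\beta=c$ and this is the definition of a specialist. If $\rho>1$, the term $c\eta_j^\rho S^\rho$ dominates in \eqref{eq:specialist}, so $\eta=\min_j\eta_j$ for large $S$. Then \eqref{eq:price} holds for $\eta_j=\eta$ by minimality in \eqref{eq:specialist}, and for $\eta_j>\eta$ because $\beta\to\infty$.

Multiply \eqref{eq:price} by $I_jn_j$, sum over $j$, and use $g(w)\ge g(S\eta)+\beta(w-S\eta)$. This gives
\begin{equation}\label{eq:tangent}
F(\bs n)\ge\Psi_{\alpha,\theta}+(\kappa+\beta\eta)\Big(\sum_jI_jn_j-S\Big)
\qquad\text{for all }\bs n\in\RR_+^M.
\end{equation}
So every allocation that supplies the budget costs at least $\Psi_{\alpha,\theta}$, and the specialist alone attains this cost. As \eqref{eq:LB} separates over $\theta$, the first assertion follows.

\medskip
\noindent\textbf{Step 2: Bounding an arbitrary policy.}
We may assume $\EE[\tau]<\infty$, since otherwise the expected fees are infinite. Let $n_j$ be the expected number of queries to LLM $j$ under $\PP_\theta$. Because $\{t\le\tau\}\in\GG_{t-1}$, conditioning round by round gives Wald's identities
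\[
\EE_\theta[C_\pi]=\sum_jc_jn_j,\qquad
\EE_\theta[W_\pi]=\sum_j\mu_jn_j,\qquad
\EE_\theta[X_\tau]-X_0=\sum_jI_jn_j.
\]
On the event $E:=\{X_\tau\le-H\}$ we have $p_\tau\le\alpha$, so $\xi_\theta\PP_\theta(E)=\EE[p_\tau\mathbf 1_E]\le\alpha$. Outside $E$ we have $X_\tau\ge H$. Hence, by \eqref{eq:range},
\begin{equation}\label{eq:shortfall}
\EE_\theta[(H-X_\tau)^+]\le r_\alpha:=(2H+b)\alpha/\xi_\theta,
\qquad\text{and so}\qquad
\sum_jI_jn_j\ge S+C_0-r_\alpha.
\end{equation}
Jensen's inequality and \eqref{eq:tangent} now give
\begin{equation}\label{eq:master}
\EE_\theta[C_\pi+g(W_\pi)]\ge F(\bs n)\ge\Psi_{\alpha,\theta}+(\kappa+\beta\eta)(C_0-r_\alpha).
\end{equation}
Here $r_\alpha$ does not depend on the policy and tends to zero, so the last term is positive for small $\alpha$. Averaging over $\theta$ completes the proof.\Halmos

\subsection{Proof of Theorem~\ref{thm:main}}

Proposition~\ref{prop:lower} and \eqref{eq:specialist} give $\mathcal R(\pi;\alpha)\ge\Psi_\alpha=\Theta((\log(1/\alpha))^\rho)$. It remains to bound the cost of \algo{} from above.

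\medskip
\noindent\textbf{Step 1: A potential that pays for every query.}
Let $d_j:=\gamma_{j,A}+\gamma_{j,B}-1>0$ and define
\[
V_t:=\eta X_t+K\log p_t,\qquad K:=\max_j\,2\mu_j/d_j^2.
\]
On $\{t\le\tau,\ j_t=j\}$, we have
\begin{equation}\label{eq:drift}
\EE_\theta[V_t-V_{t-1}\mid\GG_{t-1}]=\eta I_j+K\,\KL(P_{j,\theta}\,\|\,Q_t)\ge\mu_j.
\end{equation}
The equality comes from \eqref{eq:bayes}, and both terms are nonnegative. If $p_{t-1}>1/2$, then $j=j_\theta^\star$ by \eqref{eq:routing}, and the first term equals $\mu_j$. Otherwise $|P_{j,\theta}(A)-Q_t(A)|=(1-p_{t-1})d_j\ge d_j/2$, and by \eqref{eq:pinsker} the second term is at least $Kd_j^2/2\ge\mu_j$.

Next, $\log p_t=-\log(1+e^{-X_t})$ is a negative, $1$-Lipschitz function of $X_t$. Together with \eqref{eq:range}, this gives, for $t\le\tau$,
\begin{equation}\label{eq:room}
|V_t-V_{t-1}|\le u:=(\eta+K)b,
\qquad
V_t-V_0\le m:=\eta(H+b)-V_0=S\eta+O(1).
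\end{equation}

\medskip
\noindent\textbf{Step 2: Bounding the waiting penalty.}
Set
\[
a:=\frac{\psi^2+4u^2}{2\min_j\mu_j},\qquad
\lambda:=\frac{\rho}{m},\qquad
\nu:=\lambda+a\lambda^2.
\]
For small $\alpha$ we have $m\ge a\rho$, so $0<\nu\le2\lambda$. On $\{t\le\tau,\ j_t=j\}$, the delay and the step of $V$ are conditionally independent. Assumption~\ref{as:wait}, \eqref{eq:hoeffding} and \eqref{eq:drift} therefore give
\[
\EE_\theta\big[e^{\lambda T_{j,t}-\nu(V_t-V_{t-1})}\mid\GG_{t-1}\big]
\le\exp\Big(-a\lambda^2\mu_j+\frac{\psi^2\lambda^2+\nu^2u^2}{2}\Big)\le1.
\]
Write $W_t:=\sum_{s\le t\wedge\tau}T_{j_s,s}$. We have shown that $\exp(\lambda W_t-\nu(V_{t\wedge\tau}-V_0))$ is a supermartingale starting at $1$. By \eqref{eq:room}, $\EE_\theta[e^{\lambda W_t}]\le e^{\nu m}$ for all $t$, and monotone convergence gives the same bound for $W_\pi$. Since $x\le e^{x-1}$,
\begin{equation}\label{eq:moment}
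\EE_\theta\big[(W_\pi/m)^\rho\big]
\le\EE_\theta\big[e^{\lambda(W_\pi-m)}\big]
\le e^{(\nu-\lambda)m}=e^{a\rho^2/m}.
\end{equation}
As $m=S\eta+O(1)$, it follows that
\begin{equation}\label{eq:delay}
\EE_\theta[W_\pi^\rho]\le(S\eta)^\rho+O(S^{\rho-1}).
\end{equation}

\medskip
\noindent\textbf{Step 3: Adding the query cost.}
Steps~1 and~2 use the routing property \eqref{eq:routing}, but not the way in which $j_\theta^\star$ was selected. We may thus keep the same routing and apply them with exponent $1$ and the constants $c_j$ in place of the waiting times. This replaces $\eta$ by $\kappa$, so \eqref{eq:delay} becomes $\EE_\theta[C_\pi]\le S\kappa+O(1)$. In particular, $\tau$ is almost surely finite. Adding the two bounds yields
\[
\EE_\theta[C_\pi+g(W_\pi)]\le S\kappa+g(S\eta)+O(S^{\rho-1})
=\Psi_{\alpha,\theta}+O\big((\log(1/\alpha))^{\rho-1}\big).
\]
Average over $\theta$ and apply Proposition~\ref{prop:lower}.\Halmos

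\subsection{Proof of Theorem~\ref{thm:tight}}

For small $\alpha$, the last term of \eqref{eq:master} is at least $\beta\eta C_0/2\ge c\rho(\min_j\eta_j)^\rho S^{\rho-1}C_0/2$, whatever the policy. Averaging over $\theta$ gives \eqref{eq:tight}.\Halmos

\subsection{Proof of Proposition~\ref{prop:noslack}}

Let $\rho>1$ and $C_0=0$, and fix a policy with $\EE[\tau]<\infty$. Step~1 of the proof of Proposition~\ref{prop:lower} and the bounds \eqref{eq:shortfall} did not use $C_0>0$, so they still apply. Take $\alpha$ small enough that $\eta=\min_j\eta_j$ and $H>2|X_0|$. Then $z:=S\eta\le2\eta H$.

\medskip
\noindent\textbf{Step 1: A family of tangents.}
Let $k$ be the Lipschitz constant of $y\mapsto(1+y)^{1/(\rho-1)}$ on $[-1/2,1/2]$. For $y$ in this interval, the point $z_y:=z(1+y)^{1/(\rho-1)}$ satisfies $g'(z_y)=\beta(1+y)$ and $|z_y-z|\le kz|y|$. Combining the tangent at $z_y$ with $g(z_y)\ge g(z)+\beta(z_y-z)$ gives
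\begin{equation}\label{eq:tilt}
g(w)\ge g(z)+\beta\big[(1+y)(w-z)-kzy^2\big],\qquad w\ge0,\ |y|\le1/2.
\end{equation}

\medskip
\noindent\textbf{Step 2: Choosing a random tangent.}
Following \citet{li2026}, we split the delay into evidence, noise and inefficiency:
\[
W_\pi-z=\eta(X_\tau-H)+\eta Z_\tau+N_\tau+\Gamma,
\]
where
\[
Z_t:=\sum_{s\le t\wedge\tau}(I_{j_s}-X_s+X_{s-1}),\quad
N_t:=\sum_{s\le t\wedge\tau}(T_{j_s,s}-\mu_{j_s}),\quad
\Gamma:=\sum_{s\le\tau}I_{j_s}(\eta_{j_s}-\eta)\ge0.
\]
Under $\PP_\theta$, the processes $Z$ and $N$ are mean-zero martingales. They are bounded in $L^2$ because $\EE_\theta[\tau]<\infty$, and orthogonal by Assumption~\ref{as:indep}.

Let $t_0:=\lfloor H/(2b)\rfloor$. Since $|X_0|+bt_0<H$, we have $\tau>t_0$. Hence $\EE_\theta[Z_{t_0}^2]\ge vt_0$, where $v>0$ is the smallest variance of a step of $X$ among the $M$ models. Also $|Z_{t_0}|\le2bt_0\le H$. Put
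\[
U:=\epsilon Z_{t_0}/H,\qquad\epsilon:=\min\{1/2,\,1/(4k)\},\qquad q:=\epsilon\,\EE_\theta[Z_{t_0}^2]/H.
\]
Then $|U|\le1/2$ and $kz\,\EE_\theta[U^2]\le\eta q/2$. Conditioning on $\GG_{t_0}$ and using \eqref{eq:shortfall}, we obtain
\[
\EE_\theta[(1+U)Z_\tau]=q,\qquad
\EE_\theta[(1+U)N_\tau]=0,\qquad
\EE_\theta[(1+U)(X_\tau-H)]\ge-\tfrac32r_\alpha.
\]
Taking $w=W_\pi$ and $y=U$ in \eqref{eq:tilt} therefore gives
\[
\EE_\theta[g(W_\pi)]\ge g(z)+\tfrac12\beta\,\EE_\theta[\Gamma]+\tfrac12\beta\eta\,(q-3r_\alpha).
\]

\medskip
\noindent\textbf{Step 3: Adding the query cost.}
Because $\beta\to\infty$, the proof of \eqref{eq:price} also works with $\beta/2$ in place of $\beta$. Thus $\EE_\theta[C_\pi]+\frac12\beta\,\EE_\theta[\Gamma]\ge\kappa\sum_jI_jn_j\ge\kappa(S-r_\alpha)$ for small $\alpha$, and
\[
\EE_\theta[C_\pi+g(W_\pi)]\ge\Psi_{\alpha,\theta}+\tfrac12\beta\eta\,\big(\epsilon vt_0/H-3r_\alpha\big)-\kappa r_\alpha.
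\]
The right-hand side does not depend on the policy. Since $t_0/H\to1/(2b)$, $r_\alpha\to0$ and $\beta\eta=c\rho\eta^\rho S^{\rho-1}$, averaging over $\theta$ gives \eqref{eq:tight}.\Halmos

\end{document}
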